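\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\yd}{y^\delta}
\newcommand{\xd}{x^\dagger}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\spa}{\operatorname{span}}

\title{Accuracy thresholds for regularization by aggregation of Tikhonov solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregation method minimizes the residual of a linear ill-posed equation over the span of
precomputed Tikhonov solutions. Kindermann proved that, with the discrepancy principle, it is of
optimal order if these solutions are exact and their parameters are bounded below. We determine
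how far exactness can be relaxed. Let $\delta$ be the noise level, $\mu$ the H\"older source
exponent, and $\eta$ the relative error of the Tikhonov solutions. For every parameter sequence
with a mild growth condition, one explicit function gives both a range of $\eta$ in which the
method is of optimal order and a range in which its worst-case error is infinite. For geometric
parameters with ratio $q$, the transition occurs at
$\log(1/\eta)\sim 2\log^2(1/\delta)/((2\mu+1)^2\log(1/q))$.
For parameters bounded below, optimal order requires $\log(1/\eta)\ge c\,\delta^{-1/(2\mu+1)}$,
however the coefficients are chosen, and a suitable sequence attains this order.
For each parameter sequence we also construct an analytic, arbitrarily weakly nonlinear operator
for which aggregation of the exact Tikhonov minimizers diverges.
\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between Hilbert spaces, and suppose that $\xd$ is to
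be recovered from data with $\|\yd-A\xd\|\le\delta$. In practice, the Tikhonov solutions
\begin{equation}\label{tik}
 x_\alpha^\delta=(A^*A+\alpha I)^{-1}A^*\yd
\end{equation}
are computed for a whole list of parameters $\alpha_1,\alpha_2,\dots$. The \emph{aggregation
method} \cite{CPX,KZ} reuses them: its $n$th iterate minimizes $\|Ax-\yd\|$ over the span of the
first $n$ solutions. The \emph{RatCG method} \cite{KZ} alternates these vectors with ordinary
Krylov vectors.

Kindermann \cite{K} proved that both methods, stopped by the discrepancy principle, attain the
optimal rate $\delta^{2\mu/(2\mu+1)}$ for $\xd\in R((A^*A)^\mu)$ and all $\mu>0$, provided that
$\alpha_i\ge c_0>0$. The parameters may thus stay far above the natural scale
$a=\delta^{2/(2\mu+1)}$. His theorem assumes that \eqref{tik} is evaluated exactly, whereas stored
solutions carry some relative error $\eta$. This leads to three questions:
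\begin{itemize}
 \item How small must $\eta$ be for a given sequence of parameters?
 \item For a given $\eta$, how far above $a$ may the parameters lie?
 \item Does the theorem survive a weak nonlinearity of the operator? The extension to nonlinear
 problems is the main motivation given in \cite{K}.
\end{itemize}

Our main result, Theorem~\ref{main}, answers the first question in terms of an explicit function
$\Gamma$ of the parameters. If $\eta\,\Gamma(Ca)>1$, then the worst-case error over all operators
of norm at most one is infinite. If $\eta\,\Gamma(ca)$ is below a fixed power of $\delta$ and the
parameters satisfy the growth condition \eqref{growth}, then the method is of optimal order.
For three typical sequences, the two bounds locate the transition as follows:
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|l}
 parameters & critical value of $\log(1/\eta)$ as $\delta\to0$\\ \hline
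 $\alpha_i=1+(i\sqrt2\bmod 1)$ & $\asymp\delta^{-1/(2\mu+1)}$\\
 $\alpha_i=i^{-\nu}$, $\nu>0$ & $\asymp\delta^{-2/((\nu+2)(2\mu+1))}$\\
 $\alpha_i=\alpha_1q^{i-1}$, $0<q<1$ & $\sim\dfrac{2\log^2(1/\delta)}{(2\mu+1)^2\log(1/q)}$
\end{tabular}
\end{center}
The order in the first line is a lower bound for every sequence covered by the theorem of
\cite{K}. The order in the last line is a lower bound for every sequence with \eqref{growth}.
No fixed sequence at all tolerates $\eta=\delta^K$, whatever the exponent $K$.

Theorem~\ref{over} answers the second question. Keeping all parameters above $\Omega a$, where
$4\le\Omega\le1/a$, costs on the order of $\sqrt\Omega$ correct digits, up to an additive term
$O(\log(1/\delta))$. This lower bound holds for every rule for choosing the coefficients.
The answer to the third question is negative (Theorem~\ref{nonlin}), even for analytic operators
that satisfy the tangential cone condition and both range invariance conditions with arbitrarily
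small constants.

The reason why the bounds match is a quadratic law for roots. Until the discrepancy principle is
met, the $k$th root of the residual function is at least of order $ak^2$. Conversely, we construct
problems with eigenvalues of exactly this order on which the iteration does not stop early.

As to earlier work, the exact methods are analyzed in \cite{K} and, for a constant parameter, by
Grimm \cite{Grimm}. Both build on the theory of conjugate gradients
\cite{Nem86,Hanke,EHN}, as does our Lemma~\ref{exact}. Kindermann and Zellinger \cite{KZ} point out
that the Gram matrix of the Tikhonov solutions may be ill-conditioned, and the exponential
ill-conditioning of Krylov bases is classical \cite{Beck}. Ill-conditioning alone does not settle
our questions, because only those spaces count that are reached before the method stops.
Inexact solves in rational Krylov methods have been studied for model reduction and matrix
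equations \cite{BGW,KF}. We know of no earlier necessary or sufficient accuracy condition for the
regularizing property of aggregation. Our results concern errors in the stored solutions
\eqref{tik}. Recursive implementations, which apply the resolvents to other vectors
\cite{Grimm,KZ}, are subject to different errors and are not covered.

\section{Preliminaries}
All spaces are real. We fix $\mu>0$ and $\tau>1$, and for $0<\delta\le1$ we put
\[
 \mu_*=\mu+\tfrac12,\qquad \ell=\lceil\mu_*\rceil,\qquad a=\delta^{1/\mu_*}.
\]
The optimal order of the error is $a^\mu=\delta/\sqrt a$. A problem $(A,\xd,\yd)$ is called
\emph{admissible} if
\[
 \|A\|\le1,\qquad \xd=(A^*A)^\mu w\ \text{ with }\ \|w\|\le1,\qquad \|\yd-A\xd\|\le\delta .
\]
In this case $\|\yd\|\le2$.

To treat both methods together, we allow $\alpha_i\in(0,\infty]$. The finite parameters are
pairwise distinct, and there is at least one. We put $v_i=x_{\alpha_i}^\delta$ if $\alpha_i$ is
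finite, and $v_i=(A^*A)^{m-1}A^*\yd$ if $\alpha_i$ is the $m$th infinite parameter. Aggregation
has only finite parameters; for RatCG those with odd index are infinite. The exact iterate $x_n$
minimizes $\|Ax-\yd\|$ over $\RS^n=\spa\{v_1,\dots,v_n\}$, and $x_0=0$.

\begin{definition}
Vectors $\tilde v_i$ have \emph{tolerance} $\eta$ if $\|\tilde v_i-v_i\|\le\eta\|v_i\|$ for
$\alpha_i<\infty$ and $\tilde v_i=v_i$ otherwise. Let $\tilde x_n$ minimize $\|Ax-\yd\|$ over
$\spa\{\tilde v_1,\dots,\tilde v_n\}$, with $\tilde x_0=0$. The discrepancy principle selects the
first index $n_*\ge0$ with $\|A\tilde x_{n_*}-\yd\|<\tau\delta$. We denote by $\Err(\delta,\eta)$
the supremum of $\|\tilde x_{n_*}-\xd\|$ over all admissible problems, all vectors of tolerance
$\eta$, and all choices of minimizers. Failure to stop counts as an infinite error.
\end{definition}

\begin{definition}
Let $S_n=\sum_{i=1}^n(1+\alpha_i^{-1/2})$. For $t>0$ define
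\begin{align*}
 \gamma_{j,n}(t)&=\prod_{k=1}^{n-1}\Big(1+\frac{\alpha_j}{tk^2}\Big)
 \prod_{i\le n,\ i\ne j}\Big|1-\frac{\alpha_j}{\alpha_i}\Big|^{-1},\\
 \Gamma(t)&=\max\{\gamma_{j,n}(t):\ j\le n,\ \alpha_j<\infty,\ tS_n^2\le1\},
\end{align*}
where $\max\emptyset=0$.
\end{definition}
The function $\Gamma$ is finite and nonincreasing. For the positive results we assume
\begin{equation}\label{growth}
 S_n\le C_0S_{n-1}\qquad\text{for all }n\ge2 .
\end{equation}
This holds if $\alpha_i\ge c_0>0$. It also follows from the condition
$\alpha_n^{-1}\le C\sum_{i<n}\alpha_i^{-1}$ of Hanke and Groetsch \cite{HG}, which is used in
\cite{K} and admits geometric sequences.

\subsection{Representation}
Let $\PS^n$ be the polynomials of degree at most $n$, and let $\PS_1^n$ consist of those with
$p(0)=1$. Put $\rho_n(\lambda)=\prod_{i\le n}(1+\lambda/\alpha_i)^{-1}$. By partial fractions
(cf.\ \cite{KZ}), the elements of $\RS^n$ are exactly the vectors
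\begin{equation}\label{rep}
 x=(P\rho_n)(A^*A)A^*\yd=\sum_{i=1}^nc_iv_i,\qquad P\in\PS^{n-1}.
\end{equation}
The coefficient belonging to a finite parameter is the residue
\begin{equation}\label{coef}
 c_j=\alpha_j\,P(-\alpha_j)\prod_{i\le n,\ i\ne j}\Big(1-\frac{\alpha_j}{\alpha_i}\Big)^{-1}.
\end{equation}
We have $\yd-Ax=R(AA^*)\yd$ with the residual function $R=1-\lambda P\rho_n$. These functions are
exactly the products $p\rho_n$ with $p\in\PS_1^n$.

Splitting $\yd$ into noise and exact data shows, for admissible problems, $\theta>0$ and Borel
functions $f$, that
\begin{equation}\label{basic}
 |f(\lambda)|\le\min\{1,\theta/\lambda\}^\ell\ \text{ on }[0,1]
 \quad\Longrightarrow\quad \|f(AA^*)\yd\|\le\delta+\theta^{\mu_*}.
\end{equation}

\subsection{Facts on orthogonal polynomials}\label{op}
We need the following classical facts; see \cite{Szego,Hanke}. Let $\beta$ be a finite measure on
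$[0,1]$ whose support has at least $n$ points in $(0,1]$. For $m\le n$, the integral
$\int p^2d\beta$ has a unique minimizer $r_m$ in $\PS_1^m$. It is the orthogonal polynomial of
degree $m$ for $\lambda\,d\beta$. Its roots are simple and lie in $(0,1]$, and the smallest one is
\begin{equation}\label{rayleigh}
 \min_{0\ne f\in\PS^{m-1}}\ \frac{\int\lambda^2f^2\,d\beta}{\int\lambda f^2\,d\beta}.
\end{equation}
The Gauss--Radau rule for $\beta$, whose nodes are $0$ and the roots of $r_m$, is exact on
$\PS^{2m}$. Its weights are nonnegative, and the weight at $0$ is $\int r_m^2\,d\beta$.

\section{Divergence results}
We first construct problems on which $n-1$ steps do not suffice. The eigenvalues come from a phase
function of the type that defines Chebyshev rational functions \cite{BEZ}. If all parameters are
infinite, the lemma is a version of the known lower bound for polynomial methods \cite{Nem92}.

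\begin{lemma}\label{hard}
Let $t>0$, and let $(\alpha_i)_{i\in I}$ be $n-1$ numbers in $(0,\infty]$ with
$\sum_I\alpha_i^{-1/2}\le t^{-1/2}$. Put $\rho_I=\prod_I(1+\lambda/\alpha_i)^{-1}$.
There are numbers $s_1<\dots<s_n$ with
\begin{equation}\label{nodes}
 \tfrac16k\sqrt t\le s_k\le\tfrac12(k-\tfrac12)\sqrt t
\end{equation}
and a vector $w\in\mathbb R^n$ with nonzero entries and $\|w\|\le1$ such that
$D=\operatorname{diag}(s_k)$ and $\xi=D^{2\mu}w$ satisfy
\begin{equation}\label{slow}
 \|(p\rho_I)(D^2)\xi\|\ge c_\mu t^\mu\qquad\text{for all }p\in\PS_1^{n-1}.
\end{equation}
The constant $c_\mu>0$ depends only on $\mu$.
\end{lemma}
\begin{proof}
Define
\[
 E(s)=e^{2\pi\mathrm is/\sqrt t}\prod_{i\in I}\Big(1+\frac{\mathrm is}{\sqrt{\alpha_i}}\Big)^2,
 \qquad
 \phi(s)=\frac{2\pi s}{\sqrt t}+2\sum_{i\in I}\arctan\frac{s}{\sqrt{\alpha_i}} .
\]
For real $s$ we have $E(s)=e^{\mathrm i\phi(s)}/\rho_I(s^2)$ and $2\pi\le\sqrt t\,\phi'(s)\le3\pi$.
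For all $k\ge1$, let $s_k$ solve $\phi(s_k)=(k-\frac12)\pi$, and put $\lambda_k=s_k^2$.
Then \eqref{nodes} holds.

The formula $G(s^2)=\frac12(E(s)+E(-s))$ defines an entire function $G$ of order $\frac12$ with
$G(0)=1$. Since $|E(s)|<|E(-s)|$ for $\operatorname{Im}s>0$, the function $G(s^2)$ vanishes only
for real $s$, where it equals $\cos\phi(s)/\rho_I(s^2)$. Hadamard's theorem gives
$G(\lambda)=\prod_{k\ge1}(1-\lambda/\lambda_k)$. Differentiating $G(s^2)$ at $s_k$, we obtain for
$k\le n$
\[
 \prod_{l\le n,\ l\ne k}\Big|1-\frac{\lambda_k}{\lambda_l}\Big|
 \ \ge\ \prod_{l\ge1,\ l\ne k}\Big|1-\frac{\lambda_k}{\lambda_l}\Big|
 =\frac{s_k\phi'(s_k)}{2\rho_I(\lambda_k)}\ \ge\ \frac{k}{2\rho_I(\lambda_k)} .
\]
Lagrange interpolation at $\lambda_1,\dots,\lambda_n$ therefore yields
\[
 1=p(0)\le\sum_{k=1}^n\frac2k\,|p(\lambda_k)|\,\rho_I(\lambda_k).
\]
Let $Z=\sum_{k\ge1}k^{-2\mu_*}<\infty$ and $w_k=Z^{-1/2}k^{-\mu_*}$. By \eqref{nodes},
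$\sum_{k\le n}(k\xi_k)^{-2}\le Z^2(36/t)^{2\mu}$. The Cauchy--Schwarz inequality gives \eqref{slow}
with $c_\mu=36^{-\mu}/(2Z)$.
\end{proof}

\begin{proposition}\label{blow}
There is a constant $C_1=C_1(\mu,\tau)$ with the following property. If $\eta\,\Gamma(C_1a)>1$,
then there are admissible problems with invertible matrices $A$, and vectors of tolerance $\eta$,
for which the method stops at $\tilde x_{n_*}=A^{-1}\yd$ with an arbitrarily large error.
Only one of the vectors $v_i$ has to be perturbed.
\end{proposition}
\begin{proof}
Define $C_1$ by $c_\mu C_1^{\mu_*}=12\tau$ and put $t=C_1a$. Choose $j\le n$ with
$\alpha_j<\infty$, $tS_n^2\le1$ and $\eta\gamma_{j,n}(t)>1$. Apply Lemma~\ref{hard} with
$I=\{1,\dots,n\}\setminus\{j\}$. For an arbitrary $b\in(0,s_1)$ let
\[
 A=\operatorname{diag}(b,s_1,\dots,s_n),\qquad \xd=(0,\xi),\qquad \yd=(\delta,D\xi).
\]
This problem is admissible because $s_n\le n\sqrt t/2\le1$. By \eqref{rep}, the vectors
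$v_1,\dots,v_n$ are linearly independent. The residual functions of
$V=\spa\{v_i:i\in I\}$ are the $p\rho_I$ with $p\in\PS_1^{n-1}$, so that
\begin{equation}\label{nostop}
 \|Ax-\yd\|\ge s_1c_\mu t^\mu\ge2\tau\delta\qquad\text{for all }x\in V.
\end{equation}

Let $u=\sum c_iv_i$ be the vector \eqref{rep} for $P(\lambda)=\prod_{k=2}^n(1-\lambda/s_k^2)$.
Since $s_{k+1}^2\le tk^2$, formula \eqref{coef} gives $|c_j|\ge\alpha_j\gamma_{j,n}(t)$.
Also $c_n\ne0$: this follows from \eqref{coef} if $\alpha_n$ is finite, and from $\deg P=n-1$
otherwise. The vector $u$ has components only at the eigenvalues $b^2$ and $s_1^2$, and there
$0\le P\rho_n\le\alpha_j/(\lambda+\alpha_j)$. Hence $\|u\|\le\alpha_j\|v_j\|$ and
$\|u/c_j\|<\eta\|v_j\|$. For small $\vartheta$, the vectors
\[
 \tilde v_j=v_j-u/c_j+\vartheta A^{-1}\yd,\qquad \tilde v_i=v_i\quad(i\ne j)
\]
thus have tolerance $\eta$.

Note that $v_j-u/c_j\in V$. For $\vartheta=0$, the vectors $\tilde v_1,\dots,\tilde v_{n-1}$ form
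a basis of $V$; if $j<n$, this uses $c_n\ne0$. The least-squares residual depends continuously on
a linearly independent family. By \eqref{nostop}, the method therefore does not stop before step
$n$ if $\vartheta\ne0$ is small. The $n$th space contains $V$ and $\tilde v_j$, hence also
$A^{-1}\yd$. So $n_*=n$ and $\tilde x_n=A^{-1}\yd$. The error is $\delta/b$, and $b$ can be
arbitrarily small.
\end{proof}

This perturbation is designed to mislead the least-squares fit. For large parameters, the error of
an ordinary iterative solver already does damage, and no choice of coefficients repairs it.

\begin{proposition}\label{spanbound}
Let $0<\ua\le1$ and $0<\eta\le\frac13$. There is an admissible problem with exact data
$\yd=A\xd$, and for every finite $\alpha\ge\ua$ there is an approximation of $x_\alpha^\delta$
with relative error at most $\eta$, such that every linear combination $x$ of these approximations
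satisfies
\[
 \|x-\xd\|\ge c_\mu\Big(\frac{\ua}{9\log^2(1/\eta)}\Big)^{\mu}.
\]
\end{proposition}
\begin{proof}
Let $m=\lceil\log_3(1/\eta)\rceil$ and $n=m+1$, so that $n\le3\log(1/\eta)$. Apply
Lemma~\ref{hard} with $t=\ua/n^2$ and $m$ infinite parameters, and take $A=D$, $\xd=\xi$.
Then $\|A\|^2\le\ua$. Perform $m$ Richardson steps for $(A^2+\alpha I)x=A\yd$, starting from zero,
with step size $(\alpha+\ua/2)^{-1}$. The iteration matrix has norm at most $\frac13$, so the
relative error is at most $3^{-m}\le\eta$. Every linear combination $x$ of such vectors satisfies
$\xd-x=p(A^2)\xd$ for some $p\in\PS_1^m$, and \eqref{slow} applies.
\end{proof}

\section{Estimates up to the stopping index}
We now prove a converse of Proposition~\ref{blow}. In Lemmata~\ref{roots}--\ref{cond} we consider
an admissible problem and assume \eqref{growth} and $aS_1^2\le1$. The constants $c,C>0$ in these
lemmata depend only on $\mu$, $\tau$ and $C_0$. Put
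\begin{equation}\label{eps}
 \tau_1=\frac{1+\tau}2,\qquad
 \epsilon=\frac a{\ell^2}\min\Big\{1,\Big(\frac{\tau_1-1}2\Big)^{1/\mu_*}\Big\}.
\end{equation}
Then $\delta+\epsilon^{\mu_*}\le\frac12(1+\tau_1)\delta<\tau_1\delta$. We fix an index $n\ge1$ for
which the exact method satisfies
\begin{equation}\label{before}
 \|Ax_{n-1}-\yd\|\ge\tau_1\delta .
\end{equation}
Let $\omega$ be the spectral measure of $AA^*$ with respect to $\yd$, and put
$d\beta=\rho_{n-1}^2d\omega$. Condition \eqref{before} says that
\begin{equation}\label{mass}
 \int p^2\,d\beta\ge\tau_1^2\delta^2\qquad\text{for all }p\in\PS_1^{n-1}.
\end{equation}
Since $\beta(\{0\})\le\delta^2$, the support of $\beta$ has at least $n$ points in $(0,1]$.
Hence Section~\ref{op} applies, and $v_1,\dots,v_n$ are linearly independent.

\subsection{Roots of the residual polynomials}
For $k=1$, the next estimate is a standard step in the theory of conjugate gradients
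\cite{Hanke,EHN}. We need it for all roots. The test polynomial is modeled on the proof of the
Chebyshev--Markov--Stieltjes inequalities \cite{Szego}.

\begin{lemma}\label{roots}
For $m\le n-1$, the roots $\zeta_1<\dots<\zeta_m$ of $r_m$ satisfy $\zeta_k\ge\epsilon k^2$.
Moreover, let $\kappa=1-\big(\frac{1+\tau_1}{2\tau_1}\big)^2>0$. If $p\in\PS_1^{n-1}$ has all its
roots in $[\epsilon,\infty)$, then
\begin{equation}\label{spread}
 \int_{(\epsilon,1]}p^2\,d\beta\ge\kappa\int p^2\,d\beta .
\end{equation}
\end{lemma}
\begin{proof}
Let $d=\lceil k/\ell\rceil$. The formula
\[
 Q(\zeta_k\sin^2\varphi)=\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^{2\ell}
\]
defines a polynomial of degree $\ell(d-1)\le k-1$ with $Q(0)=1$. On $[0,\zeta_k]$ it satisfies
$0\le Q\le\min\{1,\zeta_k/(d^2\lambda)\}^\ell$. Consider
\[
 f(\lambda)=Q(\lambda)^2\Big(1-\frac\lambda{\zeta_k}\Big)
 \prod_{i=k+1}^m\Big(1-\frac\lambda{\zeta_i}\Big)^2\ \in\PS^{2m-1}.
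\]
This polynomial is nonnegative at all Gauss--Radau nodes, and $f(0)=1$. Furthermore, $f\le Q^2$ on
$[0,\zeta_k]$ and $f\le0$ beyond $\zeta_k$. From \eqref{mass} and \eqref{basic} we get
\[
 \tau_1^2\delta^2\le\int r_m^2\,d\beta\le\int f\,d\beta\le\int_{[0,\zeta_k]}Q^2\,d\omega
 \le\Big(\delta+\Big(\frac{\ell^2\zeta_k}{k^2}\Big)^{\mu_*}\Big)^2 .
\]
This implies $\zeta_k\ge\epsilon k^2$. For the second claim, $0\le p\le1$ on $[0,\epsilon]$, so
\[
 \int_{[0,\epsilon]}p^2\,d\beta\le(\delta+\epsilon^{\mu_*})^2\le(1-\kappa)\int p^2\,d\beta.
 \qedhere
\]
\end{proof}

\begin{lemma}\label{steps}
We have $S_n\le Ca^{-1/2}$. In particular, \eqref{before} holds for only finitely many $n$.
\end{lemma}
\begin{proof}
Let $n\ge2$; the case $n=1$ is an assumption. The roots of $r_{n-1}$ are at most $1$, so
Lemma~\ref{roots} gives $n-1\le\epsilon^{-1/2}$. Split $1,\dots,n-1$ into consecutive blocks,
closing a block as soon as the sum of its terms $1+\alpha_i^{-1/2}$ reaches $2\epsilon^{-1/2}$.
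A closed block $I$ then has $\Sigma_I:=\sum_I\alpha_i^{-1/2}\ge\epsilon^{-1/2}$. Define
\[
 f_I(s^2)=\frac{\sin^2\big(\sum_I\arctan(s/\sqrt{\alpha_i})\big)}{s^2\Sigma_I^2}
 =\frac{\big(\operatorname{Im}\prod_I(1+\mathrm is/\sqrt{\alpha_i})\big)^2}
 {s^2\Sigma_I^2\prod_I(1+s^2/\alpha_i)} .
\]
The second expression shows that $f_I=p\rho_I$ with $p\in\PS_1^{|I|}$. The first shows that
$0\le f_I\le\min\{1,\epsilon/\lambda\}$. If there were $\ell$ closed blocks, the product of their
$f_I$ would be a residual function of $\RS^{n-1}$, and \eqref{basic} would contradict
\eqref{before}. So there are fewer than $\ell$.

If a block starts after index $i$ and is closed at $i'$, then $i'\ge2$ and
\[
 S_{i'}\le C_0S_{i'-1}\le C_0(S_i+2\epsilon^{-1/2}),\qquad S_0:=0 .
\]
The same holds for $i'=n$ if $i$ is the end of the last closed block, or $i=0$ if there is none.
Therefore $S_n\le2\ell C_0^\ell\epsilon^{-1/2}$.
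\end{proof}

We also need an error bound for the exact iterate. The one in \cite{K} requires
$\alpha_i\ge c_0$, so we give a proof that allows decreasing parameters.

\begin{lemma}\label{exact}
We have $\|x_n-\xd\|\le Ca^{-1/2}(\delta+\|Ax_n-\yd\|)$.
\end{lemma}
\begin{proof}
Let $R_{n-1}=r_{n-1}\rho_{n-1}$ and $R_n$ be the residual functions of $x_{n-1}$ and $x_n$.
By Lemmata~\ref{roots} and \ref{steps}, $|R_{n-1}'(0)|\le2/\epsilon+S_n^2\le C/a$.

Put $h(\lambda)=\lambda/(1+\lambda/\alpha_n)$. Then $R_{n-1}-R_n=hU\rho_{n-1}$ for some
$U\in\PS^{n-1}$. Both residuals are orthogonal to $A\RS^{n-1}$, so $U$ is orthogonal to
$\PS^{n-2}$ with respect to $\lambda h\,d\beta$. Thus $U=\pi_ng$, where $g\in\PS_1^{n-1}$ is the
orthogonal polynomial of degree $n-1$ for this measure and $\pi_n=R_{n-1}'(0)-R_n'(0)$.

Since $\lambda$ and $h$ are both increasing, Chebyshev's integral inequality shows that the
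quotients in \eqref{rayleigh} do not decrease when $d\beta$ is replaced by $h\,d\beta$.
Hence all roots of $g$ are at least $\epsilon$, and $g$ satisfies \eqref{spread}.
The function $R_n$ is orthogonal to $hg\rho_{n-1}=\lambda g\rho_n$ in $L^2(\omega)$, and
$r_{n-1}-g\in\lambda\PS^{n-2}$. It follows that
\[
 \pi_n\int h^2g^2\,d\beta=\int h\,g\,r_{n-1}\,d\beta=\int hg^2\,d\beta .
\]
The Cauchy--Schwarz inequality and \eqref{spread} give
\[
 0\le\pi_n\le\Big(\frac{\int g^2\,d\beta}{\int h^2g^2\,d\beta}\Big)^{1/2}
 \le\frac1{\sqrt\kappa\,h(\epsilon)}
 =\frac1{\sqrt\kappa}\Big(\frac1\epsilon+\frac1{\alpha_n}\Big)\le\frac Ca .
\]
So $|R_n'(0)|\le1/\theta$ with $\theta=ca$.

The rest is the usual argument \cite[Chapter~7]{EHN}. The numerator of $R_n$ has only positive
roots, and $|R_n'(0)|$ is the sum of their reciprocals and of the $1/\alpha_i$. Therefore
$0\le1-R_n(\lambda)\le\lambda/\theta\le1$ on $[0,\theta]$. The spectral component of $x_n-\xd$ in
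$[0,\theta]$ thus has norm at most $\theta^\mu+\theta^{-1/2}\delta$. The remaining component has
norm at most $\theta^{-1/2}(\|Ax_n-\yd\|+\delta)$.
\end{proof}

\subsection{Conditioning of the basis}
\begin{lemma}\label{cond}
Every $x=\sum_{i\le n}c_iv_i$ satisfies
\[
 \|x\|\le Ca^{-7/4}\|Ax\|,\qquad
 \sum_{j\le n,\ \alpha_j<\infty}|c_j|\,\|v_j\|\le\frac{C\,\Gamma(ca)}{\delta a^3}\,\|Ax\| .
\]
\end{lemma}
\begin{proof}
Represent $x$ by $P$ as in \eqref{rep}, and write $\|\cdot\|_\beta$ for the norm of $L^2(\beta)$.
By Lemma~\ref{roots} and \eqref{mass},
\[
 H_m:=\int\lambda r_m^2\,d\beta\ge\kappa\epsilon\|r_m\|_\beta^2\ge\kappa\epsilon\delta^2
 \qquad(m\le n-1).
\]
Expand $P=\sum_{m<n}d_mr_m$ and put $B^2=\int\lambda P^2d\beta=\sum d_m^2H_m$.
Let $W=(n/(\kappa\epsilon))^{1/2}$; by Lemma~\ref{steps}, $W\le Ca^{-3/4}$.
The Cauchy--Schwarz inequality and the bounds on the roots give
\begin{equation}\label{extrap}
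 \|P\|_\beta\le WB,\qquad
 |P(-\alpha_j)|\le\frac{WB}\delta\prod_{k=1}^{n-1}\Big(1+\frac{\alpha_j}{\epsilon k^2}\Big).
\end{equation}
We have $B^2\le\|P\|_\beta\|\lambda P\|_\beta$, and
$\rho_n\le\rho_{n-1}\le S_n^2\rho_n$ on $[0,1]$. Hence
\[
 \|x\|\le B\le W\|\lambda P\|_\beta\le WS_n^2\|Ax\|\le Ca^{-7/4}\|Ax\| .
\]
Choose $c$ such that $ca\le\epsilon$ and $caS_n^2\le1$. Since $\alpha_j\|v_j\|\le\|\yd\|\le2$,
formulas \eqref{coef} and \eqref{extrap} yield $|c_j|\|v_j\|\le2WB\,\Gamma(ca)/\delta$.
Summing over at most $n\le Ca^{-1/2}$ indices completes the proof.
\end{proof}

\subsection{The main result}
\begin{theorem}\label{main}
Let $\mu>0$, $\tau>1$, $0<\delta\le1$ and $a=\delta^{2/(2\mu+1)}$.
\begin{enumerate}
\item[(i)] There is a constant $C_1=C_1(\mu,\tau)$ such that, for every parameter sequence,
\[
 \eta\,\Gamma(C_1a)>1\quad\Longrightarrow\quad\Err(\delta,\eta)=\infty .
\]
\item[(ii)] There are constants $c_2,C_2>0$, depending only on $\mu$, $\tau$ and $C_0$, such that,
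for every parameter sequence with \eqref{growth} and $aS_1^2\le1$,
\[
 \eta\,\Gamma(c_2a)\le c_2\,\delta^2a^6\quad\Longrightarrow\quad
 \Err(\delta,\eta)\le C_2\,\delta^{2\mu/(2\mu+1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{blow}. We prove (ii). If $n_*=0$, then
$\|A\xd\|\le(\tau+1)\delta$, and splitting the spectrum at $a$ gives $\|\xd\|\le(\tau+2)a^\mu$.

Otherwise, let $m\ge1$ be the first index with $\|Ax_m-\yd\|<\tau_1\delta$. It exists by
Lemma~\ref{steps}, and \eqref{before} holds for $1\le n\le m$. Define a linear map $J$ on $\RS^m$
by $Jv_i=\tilde v_i$. If $c_2$ is small enough, Lemma~\ref{cond} gives
\[
 \|Jx-x\|\le\vartheta\|Ax\|\quad\text{on }\RS^m,\qquad
 \vartheta:=\min\{\tfrac12,\tfrac{\tau-1}4\}\,\delta a^3 .
\]
Since $\|Ax_m\|\le2$, the residual of $Jx_m$ is less than $\tau_1\delta+2\vartheta\le\tau\delta$.
So the inexact method stops at an index $n=n_*\le m$.

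Write $\tilde x_n=Jx$ with $x\in\RS^n$. From $\|A\tilde x_n\|\le2$ and $\vartheta\le\frac12$ we get
$\|Ax\|\le4$, and thus $\|\tilde x_n-x\|\le4\vartheta$. Consequently,
\[
 \|Ax_n-\yd\|\le\|Ax-\yd\|\le\tau\delta+4\vartheta\le2\tau\delta ,
\]
and Lemma~\ref{exact} gives $\|x_n-\xd\|\le Ca^\mu$. By the minimality of $\tilde x_n$,
\[
 \|Ax-\yd\|\le\|AJx_n-\yd\|+4\vartheta\le\|Ax_n-\yd\|+6\vartheta .
\]
As $Ax_n$ is the orthogonal projection of $\yd$ onto $A\RS^n$, it follows that
\[
 \|A(x-x_n)\|^2=\|Ax-\yd\|^2-\|Ax_n-\yd\|^2\le24\tau\vartheta\delta .
\]
Lemma~\ref{cond} now yields $\|x-x_n\|\le C\delta a^{-1/4}\le Ca^\mu$. Adding the bounds for
$\tilde x_n-x$, $x-x_n$ and $x_n-\xd$ proves the claim.
\end{proof}

\subsection{Particular parameter sequences}
For a fixed sequence and small $\delta$, the two thresholds of Theorem~\ref{main} are
\[
 \eta_+=\frac1{\Gamma(C_1a)},\qquad \eta_-=\frac{c_2\delta^2a^6}{\Gamma(c_2a)} .
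\]
The worst-case error is infinite for $\eta>\eta_+$. Under \eqref{growth}, it is of optimal order
for $\eta\le\eta_-$.

\begin{corollary}
Fix the parameter sequence and let $\delta\to0$. The constants below may depend on the sequence,
on $\mu$ and on $\tau$.
\begin{enumerate}
\item[(a)] We always have $\eta_+=o(\delta^K)$ for every $K$. Under \eqref{growth},
$\log(1/\eta_+)\ge c\log^2(1/\delta)$. If $\alpha_i\ge c_0>0$ for all $i$, then
$\log(1/\eta_+)\ge c\,\delta^{-1/(2\mu+1)}$.
\item[(b)] For $\alpha_i=i^{-\nu}$ with $\nu>0$, we have
$\log(1/\eta_\pm)\asymp\delta^{-2/((\nu+2)(2\mu+1))}$.
\item[(c)] For $\alpha_i=\alpha_1q^{i-1}$ with $\alpha_1<\infty$ and $0<q<1$, we have
\[
 \log\frac1{\eta_\pm}=(1+o(1))\,\frac{2\log^2(1/\delta)}{(2\mu+1)^2\log(1/q)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We estimate $\Gamma(t)$ as $t\to0$ and write $L=\log(1/t)$.

(a) Let $\alpha_j$ be the first finite parameter and $c_*=\min\{1,\alpha_j\}$. For $i\ne j$,
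\[
 \frac{\alpha_j}{|1-\alpha_j/\alpha_i|}\ge\min\{\alpha_i,\alpha_j\}\ge c_*(1+\alpha_i^{-1/2})^{-2}.
\]
The inequality of the arithmetic and geometric means and $(n-1)!\le(n-1)^{n-1}$ give
\begin{equation}\label{amgm}
 \Gamma(t)\ge\Big(\frac{c_*}{tS_n^2}\Big)^{n-1}\qquad\text{if }n\ge j\text{ and }tS_n^2\le1 .
\end{equation}
A large fixed $n$ yields the first claim. Under \eqref{growth}, take
$n-1=\lfloor L/(4\log C_0)\rfloor$. Then $tS_n^2\le S_1^2\sqrt t$, and so
$\log\Gamma(t)\ge cL^2$. If $S_n\le Cn^r$, the largest $n$ with $tS_n^2\le c_*/e$ gives
$\log\Gamma(t)\ge ct^{-1/(2r)}$. For $\alpha_i\ge c_0$ we may take $r=1$.

(b) Here $S_n\asymp n^r$ with $r=1+\nu/2$, so the lower bound has just been shown. Put
$M=t^{-1/(\nu+2)}$. All indices occurring in $\Gamma(t)$ are at most $CM$. Therefore
\[
 1+\frac{\alpha_j}{tk^2}\le C\Big(\frac Mj\Big)^\nu\Big(\frac Mk\Big)^2,\qquad
 \Big|1-\frac{\alpha_j}{\alpha_i}\Big|\ge\min\{1,\nu\}\Big(\frac ij\Big)^\nu\frac{|i-j|}n .
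\]
Moreover,
\begin{equation}\label{fact}
 \prod_{i\le n,\ i\ne j}\frac{|i-j|}n=\frac{(j-1)!\,(n-j)!}{n^{n-1}}\ge(2e)^{-n}.
\end{equation}
Hence $\gamma_{j,n}(t)\le C^n(M^{n-1}/(n-1)!)^{\nu+2}\le C^ne^{(\nu+2)M}$, and
$\log\Gamma(t)\le CM$.

(c) Put $\sigma=\log(1/q)$. The largest $n$ with $tS_n^2\le1$ is $N=L/\sigma+O(1)$.
Uniformly for $j\le n\le N$, we have $\alpha_j\ge t$ and
\begin{align*}
 \sum_{i\le n,\ i\ne j}\log|1-q^{j-i}|&=\frac\sigma2(n-j)^2+O(L),\\
 \sum_{k<n}\log\Big(1+\frac{\alpha_j}{tk^2}\Big)&=n(L-j\sigma)+O(L\log L).
\end{align*}
Thus $\log\gamma_{j,n}(t)=nL-\frac\sigma2(n^2+j^2)+O(L\log L)$. The main term is at most
$L^2/(2\sigma)$, and it is within $O(1)$ of this value for $j=1$, $n=N$. For $t=C_1a$ and for
$t=c_2a$ we have $L=\log(1/\delta)/\mu_*+O(1)$.

In (b) and (c), the factor $c_2\delta^2a^6$ changes $\log(1/\eta_-)$ only by a term of lower order.
\end{proof}

The constants in Theorem~\ref{main} do not depend on the individual parameters. We may therefore
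let the sequence depend on $\delta$, and this gives the cost of over-regularization.

\begin{theorem}\label{over}
Let $4a\le\ua\le1$ and $0<\eta\le\frac13$, and let all parameters be finite.
\begin{enumerate}
\item[(i)] Suppose that $\alpha_i\ge\ua$ for all $i$. Suppose also that, for every admissible
problem and all vectors of tolerance $\eta$, some linear combination of the $\tilde v_i$ has error
at most $K\delta^{2\mu/(2\mu+1)}$. Then $\log(1/\eta)\ge c\sqrt{\ua/a}$ with $c=c(\mu,K)>0$.
\item[(ii)] Let $\alpha_i=\ua\,(1+(i\sqrt2\bmod1))$. There is a constant $C=C(\mu,\tau)$ such that
\[
 \log\frac1\eta\ge C\Big(\sqrt{\ua/a}+\log\frac1\delta\Big)
 \quad\Longrightarrow\quad\Err(\delta,\eta)\le C\delta^{2\mu/(2\mu+1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Proposition~\ref{spanbound}. In (ii), condition \eqref{growth} holds with
$C_0=3$, and $aS_1^2\le4a/\ua\le1$. The distance of $k\sqrt2$ from the integers is at least
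$1/(4k)$ for $k\ge1$. So the first $n$ parameters lie in $[\ua,2\ua]$ and are at least $\ua/(4n)$
apart. Ordering them by size and using \eqref{fact}, we find
$\prod_{i\le n,\,i\ne j}|1-\alpha_j/\alpha_i|\ge(16e)^{-n}$. The condition $tS_n^2\le1$ implies
$n\le\sqrt{2\ua/t}$. Finally, $\prod_{k\ge1}(1+z^2/k^2)=\sinh(\pi z)/(\pi z)\le e^{\pi z}$ for
$z>0$. Altogether $\Gamma(t)\le\exp(C\sqrt{\ua/t})$, and Theorem~\ref{main}(ii) applies.
\end{proof}

The choice $\ua=1$ gives the first line of the table in the introduction. For geometric
parameters the situation is different: the need for $\log^2(1/\delta)$ digits is caused by the
unconstrained minimization, and a bound on the coefficients removes it. The proof compares with
extrapolated Tikhonov regularization \cite{HPR}.

\begin{proposition}\label{remedy}
Let $\alpha_i=\alpha_1q^{i-1}$ with $\alpha_1<\infty$ and $0<q<1$, and let
\[
 M\ge\prod_{i\ge1}(1-q^i)^{-2}\sum_{r\ge0}q^{r(r+1)/2}.
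\]
Restrict the minimization defining $\tilde x_n$ to combinations $\sum c_i\tilde v_i$ with
$\sum|c_i|\le M$. If $\eta\le c\delta$, then the discrepancy principle yields an error of at most
$C\delta^{2\mu/(2\mu+1)}$ for every admissible problem. Here $c,C>0$ depend only on
$\mu,\tau,\alpha_1,q,M$.
\end{proposition}
\begin{proof}
With $\epsilon$ from \eqref{eps}, let $m\ge\ell$ be the first index with
$\alpha_{m-\ell+1}\le\epsilon$. Then $\alpha_m\ge a/C$, and
$\|v_i\|\le1+\delta/\sqrt{\alpha_i}\le C$ for $i\le m$. Let $I=\{m-\ell+1,\dots,m\}$. The
coefficients $c_j=\prod_{i\in I\setminus\{j\}}(1-q^{j-i})^{-1}$, $j\in I$, satisfy
$\sum|c_j|\le M$, and $\sum_Ic_jv_j$ has the residual function $\rho_I$. By \eqref{basic}, the
residual of $\sum_Ic_j\tilde v_j$ is at most $\delta+\epsilon^{\mu_*}+CM\eta<\tau\delta$.
Hence $n_*\le m$.

Now write $\tilde x_{n_*}=\sum c_i\tilde v_i$ with $\sum|c_i|\le M$, and put $x=\sum c_iv_i$.
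Then $\|\tilde x_{n_*}-x\|\le C\delta$. The residual function $R$ of $x$ satisfies $|R|\le1+M$, so
$\|AR(A^*A)\xd\|\le C\delta$. Splitting the spectrum at $a$ gives $\|R(A^*A)\xd\|\le Ca^\mu$.
The propagated noise is at most $M\delta/\sqrt{\alpha_m}\le Ca^\mu$.
\end{proof}

\section{A fixed problem and nonlinear operators}
In Proposition~\ref{blow}, the problem depends on $\delta$. Divergence also occurs for a single
operator and a single solution. The perturbation required is so small that a weak nonlinearity can
produce it.

For a nonlinear operator $F$, aggregation means that $v_i$ minimizes
$\|F(x)-\yd\|^2+\alpha_i\|x\|^2$, that $x_n$ minimizes $\|F(x)-\yd\|$ over
$\spa\{v_1,\dots,v_n\}$, and that the discrepancy principle is applied to this residual. The usual
hypotheses for Landweber and Newton-type methods \cite{HNS,JT} are the tangential cone condition
\begin{equation}\label{tcc}
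 \|F(x)-F(\bar x)-F'(\bar x)(x-\bar x)\|\le L\|x-\bar x\|\,\|F(x)-F(\bar x)\|
\end{equation}
and the range invariance conditions
\begin{equation}\label{range}
 F'(x)=F'(\bar x)T_1=T_2F'(\bar x),\qquad \|T_1-I\|,\ \|T_2-I\|\le L\|x-\bar x\|,
\end{equation}
with bounded operators $T_1,T_2$ depending on $x$ and $\bar x$.

\begin{theorem}\label{nonlin}
Let $(\alpha_i)$ be any sequence of distinct numbers in $(0,\infty)$, and let $\tau>1$ and $L>0$.
There are a compact, injective, positive operator $A$ on a Hilbert space $X$, an element $\xd$ in
the range of every power of $A$, and data with $\|y^{\delta_k}-A\xd\|=\delta_k\to0$ such that the
following hold.
\begin{enumerate}
\item[(i)] For all large $k$, there are vectors of tolerance $\delta_k^k$ for which the
aggregation method for $A$ stops with error $1/\delta_k$.
\item[(ii)] There is an injective real-analytic $F:X\to X$ with $F(\xd)=A\xd$ and $F'(\xd)=A$ that
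satisfies \eqref{tcc} and \eqref{range} on all of $X$. For all large $k$, the exact aggregation
method for $F$ stops with error $1/\delta_k$. The Tikhonov minimizers that it uses are unique.
\end{enumerate}
\end{theorem}
The proof is given in the appendix.

\section{Conclusion}
Theorem~\ref{main} describes the accuracy that aggregation demands of its input through the
function $\Gamma$. The freedom to over-regularize established in \cite{K} has a price: with
parameters bounded below, the number of correct digits must grow at least like
$\delta^{-1/(2\mu+1)}$ in the worst case. Geometric parameters reduce it to the order
$\log^2(1/\delta)$, which is the least possible for a fixed sequence with \eqref{growth}.
With an additional bound on the coefficients, $O(\log(1/\delta))$ digits suffice. For nonlinear
problems, conditions \eqref{tcc} and \eqref{range} do not make the unmodified method convergent for
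any fixed parameter sequence. We have not considered random errors in the solves or parameters
that depend on the data.

\appendix
\section{Construction of the fixed problem}
We prove Theorem~\ref{nonlin}. Let $X$ have the orthonormal basis
$\{f_j\}_{j\ge1}\cup\{e_k\}_{k\ge2}$. Put $n_0=0$, $n_1=1$, and $n_k=n_{k-1}+m_k$ with
$m_k=(k+5)^2$ for $k\ge2$. We take $\sigma_1=\frac12$ and choose $\sigma_2,\sigma_3,\dots>0$
recursively. Define
\[
 s_j=\sigma_k/j,\quad \xi_j=s_j^k\quad(n_{k-1}<j\le n_k),\qquad
 \delta_k=\sigma_k^{k+2},\qquad b_k=\delta_k^2,
\]
and
\[
 Af_j=s_jf_j,\qquad Ae_k=b_ke_k,\qquad \xd=\sum_j\xi_jf_j,\qquad y^{\delta_k}=A\xd+\delta_ke_k .
\]
We require $\sigma_k$ to be at most the smallest eigenvalue of $A$ from the earlier stages. Then
$A$ is compact and injective, $\|A\|=\frac12$, $\|y^{\delta_k}\|\le1$, and $\xd$ lies in the range
of every power of $A$. The norm $\|A^{-2}\xd\|$ is bounded by an absolute constant.

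Fix $k\ge2$ and omit the index from $n_k,m_k,\sigma_k,\delta_k,b_k$. Below, $c$ and $C$ may depend
on $k$, on the parameters, and on $\sigma_1,\dots,\sigma_{k-1}$. They do not depend on $\sigma_k$
or on later choices, so each requirement that $\sigma$ be small can be met recursively.
The symbols $v_i$ and $\RS^i$ refer to the linear problem with data $\yd$.

\smallskip
\emph{The method does not stop before step $n$.}
For distinct $j,l\le n$ we have $|1-s_j^2/s_l^2|\ge1/n$. By Lagrange interpolation, every
$p\in\PS_1^{n-1}$ satisfies $|p(s_j^2)|\ge n^{-n}$ for some $j\le n$. Moreover,
$s_j\xi_j\ge c\sigma^{k+1}$ for $j\le n$, and $\rho_{n-1}\ge c$ on $[0,1]$. For small $\sigma$ it
follows that
\begin{equation}\label{far}
 \|Ax-\yd\|\ge c\sigma^{k+1}\ge(k+1)\delta\qquad\text{for all }x\in\RS^{n-1}.
\end{equation}

\emph{Proof of (i).}
Let $u$ be the vector \eqref{rep} for the multiple $P$ of
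$\lambda^{m-1}\prod_{j\le n_{k-1}}(\lambda-s_j^2)$ that has $c_n=1$ in \eqref{coef}. Then
$v_n-u\in\RS^{n-1}$, and $u$ has components only at eigenvalues of $A$ that are at most $\sigma$.
Since $2m-3\ge(2k+4)(k+7)$, we obtain $\|A^{-2}u\|\le C\sigma^{2m-3}\le Cb^{k+7}$.

The vector $\hat x=\xd+\delta^{-1}e_k$ solves $A\hat x=\yd$, and $\|A^{-2}\hat x\|\le Cb^{-3}$. Put
\begin{equation}\label{shift}
 d=b^{k+10}\hat x-u,\qquad \tilde v=v_n+d,\qquad\text{so that}\quad\|A^{-2}d\|\le Cb^{k+7}.
\end{equation}
The span of $v_1,\dots,v_{n-1},\tilde v$ contains $\hat x$. The $f_1$-coordinate of $v_i$ is
$t_i=1/(2+8\alpha_i)$, so $\|v_n\|\ge c$, and $\|d\|\le\delta^k\|v_n\|$ for small $\sigma$.
Replace $v_n$ by $\tilde v$. For $k\ge\tau$, inequality \eqref{far} shows that the method stops at
step $n$ with the output $\hat x$. Its error is $1/\delta$.

\smallskip
\emph{Definition of $F$.}
Put $t_0=\frac12=\langle\hat x,f_1\rangle$, $\tilde t=\langle\tilde v,f_1\rangle$ and
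$\tilde z=\langle\tilde v,e_k\rangle$. The numbers $t_0,\dots,t_n$ are distinct and lie in
$(0,\frac12]$. By \eqref{shift}, $\tilde t=t_n+O(b^9)$ and
$\tilde z=b\delta/(b^2+\alpha_n)+O(b^9)$. For small $\sigma$ we thus have
$|\sin(\tilde t-t_i)|\ge c$ for $i<n$, and $\sin\tilde z\ge cb^2$. Define
\[
 \psi_k(t,z)=\frac{\sin z}{\sin\tilde z}\prod_{i=0}^{n-1}\frac{\sin(t-t_i)}{\sin(\tilde t-t_i)},
 \qquad \chi_k=3\psi_k^2-2\psi_k^3,\qquad g_k=A^{-1}(A^2+\alpha_nI)d .
\]
Wherever $\psi_k\in\{0,1\}$, we have $\chi_k=\psi_k$ and $\nabla\chi_k=0$. Let $M_k$ be the
supremum of $|\chi_k|$ on $|\operatorname{Im}t|,|\operatorname{Im}z|\le1$. Then
$1\le M_k\le Cb^{-6}$, while $\|A^{-1}g_k\|\le Cb^9$. With $\kappa_0=\min\{L/8,1/32\}$, a small
$\sigma$ therefore ensures
\begin{equation}\label{small}
 M_k\,b_k^{-2}\,\|A^{-1}g_k\|\le\kappa_02^{-k}.
\end{equation}
After all stages have been chosen, we set
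\[
 F(x)=Ax-N(x),\qquad
 N(x)=\sum_{k\ge2}\chi_k\big(\langle x,f_1\rangle,\langle x,e_k\rangle\big)\,g_k .
\]
The series converges uniformly for complex arguments with $\|\operatorname{Im}x\|\le1$, so $F$ is
real-analytic. Since $\langle\xd,e_k\rangle=0$ for all $k$, both $N$ and $N'$ vanish at $\xd$.

For every $h\in X$, the numbers $|\langle h,f_1\rangle|$ and $|\langle h,e_k\rangle|$ are at most
$\|Ah\|/b_k$. Cauchy's estimates and \eqref{small} hence show that $N'(x)=AB(x)A$, where
\[
 \|B(x)\|\le\kappa_0,\qquad \|B(x)-B(\bar x)\|\le4\kappa_0\|A(x-\bar x)\| .
\]
The factorizations $F'(x)=A(I-B(x)A)=(I-AB(x))A$ give \eqref{range}. With $h=x-\bar x$ and
$\Delta=F(x)-F(\bar x)$, we also get
\[
 \|\Delta\|\ge\tfrac12\|Ah\|,\qquad \|\Delta-F'(\bar x)h\|\le2\kappa_0\|Ah\|^2 .
\]
This proves injectivity and \eqref{tcc}.

\smallskip
\emph{The Tikhonov minimizers.}
Let $\bar x$ be a stationary point of $\Phi(x)=\|F(x)-\yd\|^2+\alpha\|x\|^2$ whose residual
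$r=F(\bar x)-\yd$ has norm at most $2$. Then
\[
 \Phi(x)-\Phi(\bar x)=\|\Delta\|^2+2\langle r,\Delta-F'(\bar x)h\rangle+\alpha\|h\|^2
 \ge(\tfrac14-8\kappa_0)\|Ah\|^2+\alpha\|h\|^2 ,
\]
so $\bar x$ is the unique minimizer.

Return to stage $k$. The vectors $v_i$, $\tilde v$ and $\hat x$ are orthogonal to $e_l$ for
$l\ne k$. Thus only the $k$th term contributes to $N$ and $N'$ at points of their span.
For $i<n$ we have $N(v_i)=0$ and $N'(v_i)=0$. Hence $v_i$ is stationary for $\alpha=\alpha_i$, with
residual norm at most $\|\yd\|\le1$. At $\tilde v$ we have $N=g_k$ and $N'=0$, and
\[
 A(A\tilde v-g_k-\yd)+\alpha_n\tilde v=(A^2+\alpha_nI)d-Ag_k=0 .
\]
So $\tilde v$ is stationary for $\alpha=\alpha_n$, with residual norm at most
$\|\yd+g_k\|\le2$. The first $n$ Tikhonov minimizers for $F$ are therefore
$v_1,\dots,v_{n-1},\tilde v$.

On $\RS^{n-1}$, \eqref{small} gives $\|N(x)\|\le b^2\le\delta$. By \eqref{far}, the nonlinear
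residual there is at least $k\delta$. The $n$th space contains $\hat x$, and $F(\hat x)=\yd$
because $\psi_k(t_0,\cdot)=0$. Since $F$ is injective, the method stops at $x_n=\hat x$ for
$k\ge\tau$. This proves (ii). \qed

\end{document}
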